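# A Short Proof that Action-Instability Forces Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandfonbrener, Whitney, Ranganath and Bruna (2021) showed that interpolation affects the two main approaches to offline contextual bandits differently. Value-based learning succeeds whenever regression does, while policy-based learning incurs regret even on its training contexts because its objective is *action-unstable*. We give a shorter proof of this lower bound. The original argument characterizes the learned policy and compares its outputs under two logged actions. We instead apply the definition of instability to the optimal action. Some observation must then rule that action out, and strict positivity says how often the observation occurs. The proof has no auxiliary lemma and no case analysis. It also extends the bound, with the same constant, from two actions to any number and from importance weighting to any per-example objective that is linear in the policy.

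## 1 Introduction

A policy learned from logged decisions is trained on one action per context, chosen at random by a behavior policy. A model large enough to fit every example can fit this randomness too. Whether that is harmful depends on the training objective.

Brandfonbrener et al. (2021), henceforth BWRB, made this precise in three theorems. The first bounds the regret of value-based learning by its regression error. The second bounds the in-sample regret of policy-based learning from below, in terms of how often the objective is action-unstable. The third is an example in which this regret persists out of sample. The second is the central result, since it is the one that links instability to regret on every two-action instance.

Their proof of it asks which action the learner selects. We observe that it is easier to ask which action the learner cannot select. At an unstable datapoint, every prediction is rejected by some possible observation. This applies in particular to the correct prediction, and the theorem follows at once.

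This note makes the following contributions:

- We prove the in-sample lower bound directly from the definition of action-stability.
- The same proof covers any number of actions, any linear objective and any tie-breaking rule. Its constant is optimal.
- We include brief proofs of the other two theorems, so that the whole separation can be checked here. These two proofs condense known arguments, and we claim no new idea for them.

Our theorems are numbered as in BWRB. None of the proofs relies on an outside result.

## 2 Setup

### 2.1 Offline contextual bandit problem

There are $K\ge2$ actions. A context $x$ and a reward vector $r\in[r_{\min},r_{\max}]^K$ have a joint distribution $\mathcal D$. Given $(x,r)$, the logged action is drawn from a behavior policy $\beta(\cdot|x)$. The dataset $S$ consists of $N$ independent such triples $(x_i,r_i,a_i)$. A bandit learner sees only $x_i$, $a_i$, $r_i(a_i)$ and $\beta(a_i|x_i)$.

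**Assumption 1 (Strict positivity).** There is a $\tau>0$ such that $\beta(a|x)\ge\tau$ for every $x$ and $a$.

Write $Q(x,a)=\mathbb E[r(a)\mid x]$. The value and the in-sample value of a policy are

$$V(\pi)=\mathbb E_x\langle Q(x,\cdot),\pi(\cdot|x)\rangle,\qquad V(\pi;S)=\frac1N\sum_{i=1}^N\langle Q(x_i,\cdot),\pi(\cdot|x_i)\rangle .$$

Let $a^*(x)$ be the first action maximizing $Q(x,\cdot)$, and let $\pi^*$ be the policy that plays it. The gap at $x$ is

$$\Delta(x)=Q(x,a^*(x))-\max_{b\ne a^*(x)}Q(x,b).$$

For $K=2$ this equals $|Q(x,1)-Q(x,2)|$, the gap used by BWRB. We write $e_a$ for the $a$-th standard basis vector, which is also the point mass on action $a$.

### 2.2 Algorithms

**Value-based learning.** The learner fits $\hat Q$ to the observed rewards by least squares. It returns a deterministic policy $\pi_{\hat Q}$ that plays a maximizer of $\hat Q(x,\cdot)$.

**Policy-based learning.** Each example is given a score vector $w_i=w(x_i,r_i,a_i)\in\mathbb R^K$. The learner returns a policy $\pi_B$ that maximizes $\sum_i\langle w_i,\pi(\cdot|x_i)\rangle$ over a class $\Pi$. The importance-weighted objective studied by BWRB has

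$$w(x,r,a)=\frac{r(a)}{\beta(a|x)}\,e_a. \tag{1}$$

The proof of our main theorem never uses this formula, so we allow any fixed function $w$. This includes clipped weights and baselines (Joachims et al., 2018). It also includes doubly robust scores (Dudík et al., 2011) whose reward model was trained on separate data.

### 2.3 Model classes

We say that a probability vector $y$ **fits** a score vector $w$ if

$$\langle w,y\rangle=\max_b w(b).$$

We say that a policy $\pi$ **interpolates** $S$ if $\pi(\cdot|x_i)$ fits $w_i$ for every $i$.

In the terminology of BWRB, $\Pi$ is *overparameterized* when the optimal value of the objective over $\Pi$ is $\sum_i\max_b w_i(b)$. No summand can exceed its own maximum, so every maximizer $\pi_B$ in such a class interpolates $S$.

## 3 Action-stable objective functions

Imagine fixing a context and its reward vector before the behavior policy acts. Stability means that we could commit to a prediction now and be sure that it will fit whatever is logged.

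**Definition 1 (Action-stability; BWRB).** The objective is *action-stable* at $(x,r)$ if a single probability vector $y$ fits $w(x,r,a)$ for all actions $a$. Otherwise it is *action-unstable* there. We write $p_u(x)$ for the conditional probability, given $x$, that the objective is unstable at $(x,r)$.

We use only the negation of this definition. At an unstable pair $(x,r)$,

$$\text{for every } y \text{ there is an action } a \text{ such that } y \text{ does not fit } w(x,r,a). \tag{2}$$

In particular, we never need to work out which pairs are unstable. Appendix C checks our conventions against those of BWRB, including the treatment of zero rewards.

## 4 Regret bounds

We first state the upper bound for value-based learning and then the two lower bounds for policy-based learning.

### 4.1 Value-based learning

**Theorem 1 (Reduction to regression).** *Under Assumption 1, every estimate $\hat Q$ satisfies*

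$$V(\pi^*)-V(\pi_{\hat Q})\le\sqrt{\frac2\tau\;\mathbb E_{x,\,a\sim\beta}\big[(Q(x,a)-\hat Q(x,a))^2\big]} .$$

The proof, in Appendix A, is one application of Cauchy–Schwarz. BWRB state the bound with $2/\sqrt\tau$ in place of $\sqrt{2/\tau}$. For uniform logging, the smaller constant is due to Beygelzimer and Langford (2009).

### 4.2 Policy-based learning

**Regret on the training contexts.** We now come to the main theorem. Taking $K=2$ and the scores (1) recovers Theorem 2 of BWRB.

**Theorem 2 (In-sample regret lower bound).** *Let $K\ge2$, let $w$ be any score function, and suppose Assumption 1 holds. If $\pi_B$ interpolates $S$ almost surely, as it does when the policy class is overparameterized, then*

$$\mathbb E_S\big[V(\pi^*;S)-V(\pi_B;S)\big]\ \ge\ \tau\,\mathbb E_x\big[p_u(x)\,\Delta(x)\big].$$

The idea is to take $y=\pi^*(\cdot|x)$ in (2). This produces an action whose observation makes the optimal action look strictly worse than some other action. It is logged with probability at least $\tau$, and when it is logged an interpolating policy must give the optimal action probability zero. Appendix B.1 contains the full proof, which is hardly longer than this description. Appendix B.2 shows that equality can hold for every $K$ and every feasible $\tau$.

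**Regret on new contexts.** Take $K=2$ and the scores (1). Let $j(x)$ be the index of the training context nearest to $x$, with ties going to the smallest index. The nearest neighbor policy $\pi_B$ predicts at $x$ a distribution that fits $w_{j(x)}$. Its full-feedback counterpart $\pi_F$ sees whole reward vectors and plays a maximizer of $r_{j(x)}$. BWRB call $\mathbb E_S[V(\pi_F)-V(\pi_B)]$ the *bandit error*.

**Theorem 3 (Nearest neighbor lower bound).** *For every $\Delta_r>0$ there is an instance with noiseless rewards and $r_{\max}-r_{\min}=\Delta_r$ such that, for all $N\ge1$,*

$$\mathbb E_S[V(\pi_F)-V(\pi_B)]=\frac{\Delta_r}{2}\qquad\text{and}\qquad\mathbb E_S[V(\pi^*)-V(\pi_F)]=0 .$$

Letting $N\to\infty$ gives the statement in BWRB. Appendix B.3 verifies the theorem on their instance.

## 5 Related work

### 5.1 Relation to Brandfonbrener et al. (2021)

The only earlier proof of the in-sample bound that we know is in Appendix C.1 of BWRB, and is sketched in their main text. We keep two of its ingredients: stable datapoints contribute nonnegative regret, and a harmful action is logged with probability at least $\tau$.

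The difference lies in showing that a harmful action exists. Their argument has three steps:

1. A lemma examines the sign of the observed reward. It produces a maximizer whose prediction at $x_i$ is deterministic and depends only on the $i$-th observation.
2. The two predictions that result from logging action 1 and action 2 are introduced, and instability is used to show that they differ.
3. Since there are only two actions, one of these predictions must be the inferior action.

We replace all three steps by one substitution into (2), together with the fact that a weighted average attains the maximum only if it is supported on maximal entries. The learner is never examined on a second dataset.

Dropping these steps is also what gives the extra generality. With three or more actions, a negative reward leaves the learner free to use any distribution on the unlogged actions. Its prediction may then be random and may depend on the entire dataset. Our proof is unaffected, because it looks at only one coordinate of that prediction.

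### 5.2 Relation to propensity overfitting

The tendency of importance-weighted learning to reproduce the logged actions when rewards are positive was noticed before BWRB. Swaminathan and Joachims (2015) describe it under the name propensity overfitting, and Zhou et al. (2017) point it out for outcome weighted learning of treatment rules. This is the mechanism behind Theorem 3. Our verification of that theorem follows BWRB, except that it omits their appeal to Cover and Hart (1967), which the instance does not need.

### 5.3 Reductions to regression

Beygelzimer and Langford (2009, Section 6.1) bound policy regret by the square root of $2K$ times the regression regret. They do so by comparing the errors at the greedy action and at the optimal action. Appendix A is that idea in vector form, for a general behavior policy. BWRB credit related bounds to Munos and Szepesvári (2008) and Chen and Jiang (2019). Lee et al. (2026) use a version in which the errors are centered within each context.

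## 6 Discussion

The in-sample lower bound rests on three facts. Instability supplies an observation that rejects the optimal action, positivity makes that observation occur, and interpolation forces the learner to obey it. Neither the form of the importance weights nor the number of actions plays a role.

The argument requires exact interpolation and constrains the policy only at the training contexts. It therefore does not settle the conjecture of BWRB that comparable out-of-sample lower bounds hold for neural networks.

---

# Appendix

## A Value-based learning

**Proof of Theorem 1.** Put $d(x)=\pi^*(\cdot|x)-\pi_{\hat Q}(\cdot|x)$ and $\varepsilon(x)=Q(x,\cdot)-\hat Q(x,\cdot)$. The vector $d(x)$ is a difference of two basis vectors, so $\|d(x)\|_2^2\le2$. Since $\pi_{\hat Q}$ is greedy, $\langle d(x),\hat Q(x,\cdot)\rangle\le0$. Hence

$$V(\pi^*)-V(\pi_{\hat Q})=\mathbb E_x\langle d(x),Q(x,\cdot)\rangle\le\mathbb E_x\langle d(x),\varepsilon(x)\rangle\le\sqrt{2\,\mathbb E_x\|\varepsilon(x)\|_2^2},$$

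where the last step is Cauchy–Schwarz. Finally, Assumption 1 gives $\|\varepsilon(x)\|_2^2\le\tau^{-1}\sum_a\beta(a|x)\,\varepsilon(x)_a^2$. ∎

## B Policy-based learning

### B.1 In-sample regret

**Proof of Theorem 2.** Let $R_i=\langle Q(x_i,\cdot),\,\pi^*(\cdot|x_i)-\pi_B(\cdot|x_i)\rangle\ge0$ be the regret at $x_i$.

Condition on $(x_i,r_i)$, suppose that this pair is unstable, and write $a^*=a^*(x_i)$. By (2) with $y=e_{a^*}$, there is an action $a$ such that $e_{a^*}$ does not fit $w(x_i,r_i,a)$. With conditional probability at least $\tau$ we have $a_i=a$, and then

$$w_i(a^*)<\max_b w_i(b)=\sum_b\pi_B(b|x_i)\,w_i(b),$$

where the equality is interpolation. An average that equals the maximum puts no weight on smaller entries. So $\pi_B(a^*|x_i)=0$, and therefore $R_i\ge\Delta(x_i)$.

Since $R_i$ is always nonnegative, it follows that

$$\mathbb E[R_i]\ \ge\ \tau\,\mathbb E\big[\mathbf 1\{(x_i,r_i)\text{ is unstable}\}\,\Delta(x_i)\big]=\tau\,\mathbb E_x[p_u(x)\Delta(x)].$$

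Averaging over $i$ proves the theorem. ∎

### B.2 Tightness

Fix $K\ge2$ and $0<\tau\le1/K$. Use the scores (1), and let $x$ be uniform on $[0,1]$, so that the training contexts are almost surely distinct. Set $r(1)=2$, $r(2)=1$ and $r(b)=-1$ for $b\ge3$. Let $\beta(2|x)=\tau$, and give each other action probability $(1-\tau)/(K-1)\ge\tau$.

Only $e_1$ fits when action 1 is logged, and only $e_2$ fits when action 2 is logged. Thus $p_u\equiv1$. Since $\Delta\equiv1$, the lower bound equals $\tau$.

Now consider the policy that plays action 2 at those $x_i$ with $a_i=2$, and action 1 everywhere else. It interpolates $S$, because $e_1$ also fits when an action $b\ge3$ is logged. Its expected in-sample regret is exactly $\tau$.

### B.3 Nearest neighbor

**Proof of Theorem 3.** Following BWRB, let $x$ be uniform on $[-1,1]$, let $r=(1,1+\Delta_r)$ at every context, and let $\beta$ be uniform. Every reward vector is maximized by action 2, so $\pi_F=\pi^*$.

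Both rewards are positive, so the only distribution fitting $w_j$ is $e_{a_j}$. Hence $\pi_B$ plays $a_{j(x)}$ at $x$. The index $j(x)$ is determined by the contexts, and the logged actions are uniform and independent of the contexts. So at each $x$, the policy $\pi_B$ plays action 1 with probability $1/2$, losing $\Delta_r$, and otherwise loses nothing. ∎

## C Conventions in the definition of stability

This appendix is not needed for the proofs above. It confirms that Theorem 2 contains the result of BWRB under each reading of their definitions.

**Scalar and vector predictions.** BWRB ask that the coordinate $y(a)$ optimize the term for the logged action $a$ over $[0,1]$. As $y$ ranges over probability vectors, $y(a)$ takes every value in $[0,1]$. For the scores (1), their condition is therefore that $y$ fits $w(x,r,a)$.

Their definition is worded with a minimum, while their algorithm and proofs maximize. For $K=2$ the two wordings give the same stable pairs, because exchanging the coordinates of $y$ turns minimizers into maximizers.

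**Zero rewards.** Lemma 2 of BWRB lists a pair as unstable whenever the number of positive rewards is not exactly one. For $K=2$, this differs from their definition only when $\max_a r(a)=0$. For example, $r=(0,-1)$ is stable by the definition, as witnessed by $y=e_1$.

If such pairs are counted in $p_u$, the bound requires a tie-breaking rule. Indeed, when $r\equiv(0,-1)$, the policy that always plays action 1 interpolates and has no regret. The rule in their nearest neighbor construction is to avoid the logged action when its reward is zero.

Theorem 2 covers this reading as well. A policy that interpolates the scores (1) and follows that rule also interpolates the scores

$$w'(x,r,a)=\begin{cases}e_a,& r(a)>0,\\ -e_a,& r(a)\le0.\end{cases}$$

For $K=2$, these scores are unstable exactly when both rewards are positive or neither is. Applying Theorem 2 to $w'$ therefore gives the bound with the larger $p_u$.
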